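# LOCAL SLD GEOMETRY AS A PRECONDITIONER: SPECTRAL EQUIVALENCE AND ITS SHARP LIMIT AT WEAK NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reduced states on small windows give measurable approximations to the symmetric-logarithmic-derivative (SLD) metric of a noisy circuit. Natural gradient inverts this metric, so an approximation should be correct up to a constant factor in every direction, including the nearly flat ones. We determine when windows achieve this for constant-depth circuits with Pauli–Lindblad noise of rate $\eta$. For every fixed $\eta>0$ and every connectivity, the sum of the constant-radius window metrics is spectrally equivalent to the full SLD metric, with constants independent of the number of qubits. The equivalence degrades as the noise becomes weak. With a parameter ridge $\mu\ge\eta^2$, the worst-case loss factor is $\Theta(1+\eta/\mu)$, and no combination of window observables has a better order. Without a ridge, a bounded loss can require radius $\Omega(\eta^{-1/2})$ at fixed depth. The obstruction is the metric that noise induces on directions that are redundant in the ideal circuit. We give a formula for it at first order in $\eta$ and show that Pauli scores of bounded weight always recover it exactly. For an explicit circuit it is a square root of the lattice Laplacian, of which windows see only the Laplacian.

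## 1 INTRODUCTION

Quantum natural gradient (QNG) preconditions a gradient by the metric of the state family (Stokes et al., 2020). For a noisy circuit the usual choice is the SLD quantum Fisher information matrix $F^{\rm SLD}$. Anonymous (2027), called *the source paper* below, approximates it by restricting the SLD variational problem to windows of radius $r$ and to Pauli scores of weight at most $k_S$. That paper proves that both hierarchies are monotone and estimates the resulting matrices with $O(n\log n)$ shots. It does not compare their inverses with the inverse of $F^{\rm SLD}$.

We ask whether local SLD geometry is a good preconditioner. For an approximate metric $F$ and a ridge $\mu\ge0$, define the *loss factor*

$$\kappa_\mu(F)=\inf\{\kappa:\ F^{\rm SLD}+\mu I\preceq\kappa\,(F+\mu I)\}.$$

Can windows of constant radius keep this factor bounded, uniformly in the circuit and its parameters?

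Our first result is positive. Adding the window metrics, instead of cutting them into disjoint parameter blocks, gives a sparse matrix $F_\Sigma$. For every circuit of depth $d$ it satisfies $F_\Sigma\preceq CF^{\rm SLD}$ and

$$\kappa_\mu(F_\Sigma)\le C\big(1+\min\{\eta/\mu,\ \eta^{-2^d}\}\big).$$

The constant depends only on the depth and the radius. No lattice structure or spectral gap is assumed.

Our second result is that the term $\eta/\mu$ is sharp for all $\mu\ge\eta^2$. The lower bound uses only two-qubit Pauli rotations, idle gates and the uniform noise model of the source paper. It holds even if scores from all windows are optimized jointly. Constant windows therefore suffice at $\eta=0$ and at each fixed $\eta>0$, but not uniformly as $\eta\to0$.

Our third result identifies what the windows miss. On the kernel of the noiseless metric, $F^{\rm SLD}/\eta$ converges to a metric determined by the states with one fault. This limit can have power-law tails although every light cone is bounded. Scores of bounded weight and unrestricted range nevertheless attain it. The two cutoffs $r$ and $k_S$ thus behave very differently at weak noise.

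## 2 RELATED WORK

Stokes et al. (2020) use block-diagonal pure-state metrics, and Koczor & Benjamin (2022) use a Hilbert–Schmidt surrogate for mixed states. The construction closest to $F_\Sigma$ is that of Shi et al. (2026), who add Hilbert–Schmidt metrics of reduced states on the supports of Hamiltonian terms. Restricted Fisher matrices appear in Gessner et al. (2020), and subsystem Fisher information in Płodzień & Chwedeńczuk (2026). We know of no earlier two-sided comparison, uniform in system size, between such local matrices and the SLD matrix of a noisy circuit. Spectral equivalence is the standard criterion in domain decomposition (Toselli & Widlund, 2005). Our upper bound uses the decomposition of Hoeffding (1948) and the ensemble bound on quantum Fisher information (Fujiwara & Imai, 2008).

García-Martín et al. (2024) showed that noise can turn on zero eigenvalues of the Fisher matrix. We compute the resulting metric at first order and determine how local it is. Our lower bound also uses the fact that a nearly vanishing eigenvalue of a state can carry finite Fisher information (Šafránek, 2017).

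A related question concerns the decay length of conditional mutual information. Zhang & Gopalakrishnan (2025) prove that it stays finite for commuting Pauli Gibbs states under weak stabilizer-mixing noise. Newsom & Levin (2026) and Negari et al. (2026) show that other arbitrarily weak local channels can make it infinite. The observation that weak noise can create long-range nonlinear correlations is theirs, and our example is a phenomenon of the same kind. Here, however, the noise is fixed to be uniform depolarizing noise after every gate. We also need a direction, generated by the gates themselves, in which the local response cancels while the global response survives.

## 3 BACKGROUND AND SETUP

### 3.1 Circuit model and faults

A circuit of depth $d$ acts on $|0^n\rangle$ by $d$ layers of one- and two-qubit gates, with disjoint supports within each layer. Every qubit is acted on at least once. Each of the $p$ parameters appears in one Pauli rotation $\exp(i\theta_jG_j)$, and the remaining gates are fixed. Each gate is followed by the channel generated by

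$$\rho\mapsto\eta\sum_{P\ne I}(P\rho P-\rho),\qquad 0<\eta\le1,$$

where $P$ runs over Pauli strings on the support of the gate. This is the uniform-rate model of the source paper. The channel is depolarizing, so it commutes with all unitaries on its support.

Equivalently, each such $P$ is applied independently with probability $\nu=(1-e^{-2\eta})/2\in[\eta/3,\eta]$. We call an applied Pauli a *fault*. The output is

$$\rho=\sum_\xi\Pr(\xi)\,\psi_\xi\psi_\xi^\dagger,$$

where $\xi$ is the set of faults and $\Pr(\xi)$ does not depend on $\theta$. The ideal circuit is $U$, and $\psi=U|0^n\rangle$.

The window $w_r(q)$ is the ball of radius $r$ around $q$ in the interaction graph, which has degree at most $d$. In each layer a light cone at most doubles in size and grows by at most one step in this graph. A reduced state depends only on the gates in its backward cone. Sets of qubits with disjoint backward cones are uncorrelated.

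### 3.2 Restricted SLD metrics

Write $F[v]=v^\top Fv$ and $T(v)=\partial_v\rho$. Let $T_w(v)$ be the reduction of $T(v)$ to $w$. For $\rho\succeq0$ and Hermitian $T$, put

$$f(\rho,T)=\sup_{L=L^\dagger}\{2\operatorname{tr}(TL)-\operatorname{tr}(\rho L^2)\}.\tag{1}$$

Then $F^{\rm SLD}[v]=f(\rho,T(v))$. We use the following standard facts.

- The function $f$ does not increase under channels.
- It is subadditive: $f(\sum\rho_i,\sum T_i)\le\sum f(\rho_i,T_i)$.
- In an eigenbasis of $\rho$, it equals $\sum_{a,b}2|T_{ab}|^2/(\rho_a+\rho_b)$, with $0/0=0$.
- For a unit vector $\phi$, $f(\phi\phi^\dagger,\partial(\phi\phi^\dagger))=4(\|\partial\phi\|^2-|\phi^\dagger\partial\phi|^2)$.

Restricting $L$ in (1) to a subspace gives a metric below $F^{\rm SLD}$. We use three such metrics:

- $F_q^{(r)}$ uses operators supported on $w_r(q)$.
- $F_{{\rm rad}\,r}$ uses all sums of operators, each supported on some window of radius $r$.
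- $F_{{\rm wt}\,k}$ uses all real combinations of Pauli strings of weight at most $k$, including the identity.

Let $A_q$ be the symmetrized covariance matrix of all nonidentity Pauli strings $P_a$ on $w_r(q)$, and let $(B_q)_{ja}=\partial_j\operatorname{tr}(\rho P_a)$. The source paper shows that $F_q^{(r)}=B_qA_q^+B_q^\top$ and $\operatorname{Ran}B_q^\top\subseteq\operatorname{Ran}A_q$. Hence

$$F_q^{(r,\gamma)}=B_q(A_q+\gamma I)^+B_q^\top$$

equals $F_q^{(r)}$ at $\gamma=0$ and decreases with the score ridge $\gamma$.

## 4 SUMMED LOCAL SLD GEOMETRY

### 4.1 Spectral equivalence

A block-diagonal metric need not be equivalent to $F^{\rm SLD}$. Prepare a noisy Bell pair by a rotation and a CNOT, and apply a $Z$ rotation to each qubit. Opposite changes of the two $Z$ angles leave the state fixed. A block-diagonal metric that separates these angles assigns this direction a positive length.

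We therefore keep all couplings within each window and define

$$F_\Sigma=\sum_qF_q^{(r,\gamma)}.$$

Each summand involves a bounded number of parameters, so $F_\Sigma$ is sparse.

**Theorem 4.1 (Spectral equivalence).** *Let $r\ge2d$, $\gamma\in[0,1]$ and $\chi=\max_q|w_{2r+2d}(q)|$. There is $C=C(d,r)$ such that, for every circuit of depth $d$, every $\theta$ and every $\eta\in(0,1]$:*

*(a) $F_\Sigma\preceq\chi F_{{\rm rad}\,r}\preceq\chi F^{\rm SLD}$;*

*(b) $F^{\rm SLD}\preceq C\eta^{-2^d}F_\Sigma$;*

*(c) $F^{\rm SLD}\preceq C(F_\Sigma+\eta I)$.*

Part (b) has no additive term, so it controls arbitrarily small eigenvalues. In particular, $F_\Sigma$ and $F^{\rm SLD}$ have the same kernel. The proof is in Appendix A. It also gives $F^{\rm SLD}\preceq CF_\Sigma$ at $\eta=0$.

### 4.2 Finite-shot preconditioner

**Corollary 4.2.** *Fix $d$, $r\ge2d$ and $\gamma\in(0,1]$. For $\mu,\delta\in(0,1)$, local Pauli and parameter-shift measurements with $O(n\mu^{-2}\log(n/\delta))$ shots give a matrix $\widehat F_\Sigma$ with the following property. With probability at least $1-\delta$, the ratio of the extreme eigenvalues of $(\widehat F_\Sigma+\mu I)^{-1}(F^{\rm SLD}+\mu I)$ is at most*

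$$K=C\big(1+\min\{\eta/\mu,\eta^{-2^d}\}\big).$$

This has the same order in $n$ as the shot bound of the source paper, but the comparison is now with the full SLD matrix. By the Kantorovich inequality, for every gradient the estimated and exact natural-gradient directions have cosine at least $2\sqrt K/(1+K)$ in the inner product $F^{\rm SLD}+\mu I$.

## 5 NOISE-INDUCED GEOMETRY AT WEAK NOISE

### 5.1 The one-fault metric

Let $F_0$ be the noiseless metric. Define

$$\omega=\sum_{|\xi|=1}\psi_\xi\psi_\xi^\dagger,\qquad t(v)=\partial_v\omega.$$

**Theorem 5.1 (Bounded weight recovers the weak-noise limit).** *Fix a circuit of depth $d$, its parameters and a direction $v\in\ker F_0$. For $k=3\cdot8^d$,*

$$\lim_{\eta\to0}\frac{F^{\rm SLD}[v]}\eta=\lim_{\eta\to0}\frac{F_{{\rm wt}\,k}[v]}\eta=\max_{L=L^\dagger,\ L\psi=0}\{2\operatorname{tr}(t(v)L)-\operatorname{tr}(\omega L^2)\}.$$

The cutoff $k$ does not depend on $n$. The proof is in Appendix B. We now show that no cutoff on the radius has this property.

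### 5.2 A circuit whose metric is a half-Laplacian

Place the qubits on $\mathbb Z_n$, where $n\ge6$ is divisible by three. Let

$$R_x(\vartheta)=e^{i\vartheta X_xY_{x+2}/2}\,e^{-i\vartheta Y_xX_{x+2}/2}.$$

The two factors commute. On the qubits $(x,x+2)$, the product fixes $|00\rangle$ and $|11\rangle$ and sends $|10\rangle$ to $\cos\vartheta|10\rangle-\sin\vartheta|01\rangle$. *Block $x$* applies, in order:

1. the two rotations forming $R_x(-\vartheta_x)$;
2. one idle two-qubit gate on $(x,x+1)$ and two idle one-qubit gates on $x+2$;
3. the two rotations forming $R_x(\vartheta_x)$.

An idle gate is the identity, for example a rotation at angle zero. Every gate is followed by the noise of Section 3.1. Running the blocks in three rounds according to $x\bmod3$ gives the *ring circuit*, of depth 18.

A direction $v\in\mathbb R^n$ changes $\vartheta_x$ at speed $v_x$. It changes four rotation angles at speeds $\pm v_x/2$, so it has the same Euclidean norm in parameter space. Each ideal block is the identity, so all these directions lie in $\ker F_0$. Let $\Delta$ be the ring Laplacian, $\Delta[v]=\sum_x(v_x-v_{x-1})^2$.

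**Theorem 5.2 (Half-Laplacian limit).** *Set all $\vartheta_x=\pi/4$. On the directions above, $F^{\rm SLD}/\eta$ and $F_{{\rm wt}\,4}/\eta$ converge as $\eta\to0$ to the same matrix $G_n$. It satisfies*

$$6\Delta^{1/2}\preceq G_n\preceq11\Delta^{1/2},\qquad\lim_{n\to\infty}(G_n)_{x,x+h}=\frac{32}{\pi(1-4h^2)}.$$

*The limiting entries are those of $8\Delta^{1/2}$ on $\mathbb Z$. In contrast, for $r\ge1$ and $n\ge8r+2$,*

$$\limsup_{\eta\to0}F_{{\rm rad}\,r}[v]/\eta\le144\,r\,\Delta[v].$$

On the longest nonconstant wave, all windows together therefore capture only a fraction $O(r/n)$ of the limiting metric.

The mechanism is as follows. One fault in block $x$ can create an adjacent pair of flipped qubits in a superposition of two positions. The two amplitudes have opposite signs, so the uniform superposition of all pair positions is never produced by a single fault. The one-fault operator on pairs is a Laplacian, and the SLD inverts it at all length scales.

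### 5.3 The sharp loss factor

Detuning the angle slightly makes the loss as large as Theorem 4.1(c) allows.

**Theorem 5.3 (Windows lose a factor $\eta$).** *There are absolute constants $c,C>0$ with the following property. Let $r\ge1$ and $0<\eta\le1/2$. Take the ring circuit with $n=9r+3$ and all $\vartheta_x=\pi/4-\arcsin\sqrt\eta$. The constant unit direction $v$ satisfies*

$$F_{{\rm rad}\,r}[v]\le Cr\eta^2,\qquad F^{\rm SLD}[v]\ge F_{{\rm wt}\,4}[v]\ge c\eta/r-C\eta^2.$$

*Consequently, for all $\mu\ge0$,*

$$\kappa_\mu(F_{{\rm rad}\,r})\ge c\min\Big\{\frac1{r^2\eta},\ \frac\eta{r\mu}\Big\}.$$

Adding independent qubits gives the same bounds on larger systems. A bounded loss for all circuits of depth 18 thus requires $r=\Omega(\min\{\eta^{-1/2},\eta/\mu\})$.

**Corollary 5.4 (Sharp law).** *Fix $d\ge18$ and $r\ge2d$. For $0<\eta\le1$ and $\mu\ge\eta^2$, the suprema of $\kappa_\mu(F_\Sigma)$ and $\kappa_\mu(F_{{\rm rad}\,r})$ over all circuits of depth at most $d$ and all parameters are both*

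$$\Theta(1+\eta/\mu).$$

*The implied constants depend only on $d$ and $r$.*

The proofs for the ring circuit are in Appendix C.

## 6 DISCUSSION

Summed windows precondition as well as the full SLD metric, up to constants, once the ridge is at least of the order of the noise rate. Below that scale, part of the noise-induced geometry can be invisible to every combination of local scores. At first order in the noise, this part is recovered by scores of low weight and long range.

The positive results require windows larger than the light cone, and their constants grow quickly with depth. They do not cover a sequential CNOT ladder, whose depth in our sense grows with $n$, and they do not explain the radius-one experiments of the source paper. The lower bound is a worst-case statement about a specially designed circuit.

Two questions remain open. At $\mu=0$ and constant radius, we place the worst-case loss between orders $\eta^{-1}$ and $\eta^{-2^d}$, and do not determine the exponent. Also, Theorem 5.1 takes $\eta\to0$ at fixed $n$. We do not know whether a fixed weight gives a bounded loss uniformly in both $n$ and $\eta$.

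## A PROOFS FOR SUMMED LOCAL GEOMETRY

In this appendix $C$ depends only on $d$ and $r$, and also on $\gamma$ in Appendix A.5. For the gate with parameter $j$, choose a qubit $q_j$ in its support and let $\mathcal C_j$ be the set of input qubits in its backward cone. Then $|\mathcal C_j|\le2^d$ and $\mathcal C_j\subseteq w_d(q_j)$. The forward cone of $\mathcal C_j$ lies in $w_{2d}(q_j)$. Each qubit equals $q_j$ for at most $d$ indices $j$.

For a set $S$ of qubits, put $\sigma_S^+=\prod_{a\in S}|1\rangle\langle0|_a$, $\sigma_S^-=(\sigma_S^+)^\dagger$ and $|S\rangle=\sigma_S^+|0^n\rangle$.

Here and in Appendix C we use the Schur test in the following form. If a matrix has a bounded number of nonzero entries in each row and column, its operator norm is at most a constant times its largest entry in absolute value.

### A.1 Proof of Theorem 4.1(a)

Let $L_q$ be the SLD of the reduced family on $w_r(q)$ in direction $v$. It has mean zero, and

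$$\operatorname{tr}(T(v)L_q)=\operatorname{tr}(\rho L_q^2)=F_q^{(r)}[v].$$

If $\operatorname{dist}(q,q')>2r+2d$, the two windows have disjoint backward cones, so $\operatorname{tr}(\rho L_qL_{q'})=0$. Applying Cauchy–Schwarz to the remaining pairs gives

$$\operatorname{tr}\Big(\rho\big(\textstyle\sum_qL_q\big)^2\Big)\le\chi\sum_qF_q^{(r)}[v].$$

Taking $L=\chi^{-1}\sum_qL_q$ in (1) yields $F_{{\rm rad}\,r}[v]\ge\chi^{-1}\sum_qF_q^{(r)}[v]\ge\chi^{-1}F_\Sigma[v]$. ∎

### A.2 Windows control reduced tangents

Let $w=w_r(q)$. Since $\|A_q\|\le\operatorname{tr}A_q\le4^{|w|}-1$ and $\gamma\le1$, we have $F_q^{(r,\gamma)}\succeq4^{-|w|}B_qB_q^\top$. The operator $T_w(v)$ is traceless, so

$$\|B_q^\top v\|^2=2^{|w|}\|T_w(v)\|_2^2\ge\|T_w(v)\|_1^2.$$

The trace norm decreases under partial trace, and $r\ge2d$. Therefore

$$\sum_q\|T_{w_{2d}(q)}(v)\|_1^2\le CF_\Sigma[v].\tag{2}$$

### A.3 Proof of Theorem 4.1(b)

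**Moving noise to the input.** Each noise channel commutes with its gate, so place it before the gate. At the first gate acting on a qubit $a$, factor out the channel generated by $X_a,Y_a,Z_a$ and move it to the input. This gives

$$\rho=\mathcal E_\theta(\tau^{\otimes n}),\qquad\tau=\operatorname{diag}(1-\nu_0,\nu_0),\qquad\nu_0=(1-e^{-4\eta})/2\ge\eta/3.$$

Here $\mathcal E_\theta$ is a circuit with the original layout. Each of its elements $\Phi_g$ is a Pauli–Lindblad channel followed by a unitary. Each $\Phi_g$ is invertible as a linear map. Its inverse preserves trace and Hermiticity and has diamond norm at most $e^{30}$.

**Pulling back the tangent.** Put $X=\mathcal E_\theta^{-1}(T(v))$. Monotonicity gives $F^{\rm SLD}[v]\le f(\tau^{\otimes n},X)$. If $\mathcal E_{<j}$ denotes the part of the circuit before gate $j$, then

$$X=\sum_jv_j\,\mathcal E_{<j}^{-1}\Phi_j^{-1}(\partial_j\Phi_j)\,\mathcal E_{<j}(\tau^{\otimes n}).$$

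In the $j$th term, all gates outside the backward cone cancel against their inverses. That term is therefore an operator on $\mathcal C_j$ tensored with copies of $\tau$.

**Orthogonal decomposition.** Let $Q_a=\mathrm{id}-\tau\operatorname{tr}_a$. Expanding $\prod_a(Q_a+\tau\operatorname{tr}_a)$ gives

$$X=\sum_SX_S\otimes\tau^{\otimes S^c},\qquad X_S=\Big(\prod_{a\in S}Q_a\Big)\operatorname{tr}_{S^c}X.$$

We have $X_\emptyset=\operatorname{tr}X=0$. Since $Q_a\tau=0$, also $X_S=0$ unless $S\subseteq\mathcal C_j$ for some $j$.

The SLD $L_S$ of $X_S\otimes\tau^{\otimes S^c}$ is supported on $S$. The partial trace of $X_{S'}$ over any one qubit vanishes, so

$$\operatorname{tr}\big((X_{S'}\otimes\tau^{\otimes S'^c})L_S\big)=0\quad\text{if }S'\not\subseteq S.$$

This expression is the SLD inner product of $L_{S'}$ and $L_S$, which is symmetric. It therefore vanishes whenever $S\ne S'$. Using $\tau^{\otimes S}\succeq\nu_0^{|S|}I$, we obtain

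$$f(\tau^{\otimes n},X)=\sum_Sf(\tau^{\otimes S},X_S)\le\sum_S\nu_0^{-|S|}\|X_S\|_2^2\le C\eta^{-2^d}\sum_j\sum_{S\subseteq\mathcal C_j}\|\operatorname{tr}_{S^c}X\|_1^2.\tag{3}$$

**Returning to the output.** Let $O$ be supported on $S\subseteq\mathcal C_j$, with $\|O\|\le1$. Then

$$\operatorname{tr}(XO)=\operatorname{tr}\big(T(v)\,(\mathcal E_\theta^{-1})^\dagger(O)\big).$$

Each $(\Phi_g^{-1})^\dagger$ is unital, so only the boundedly many gates in the forward cone of $S$ act nontrivially. Thus $(\mathcal E_\theta^{-1})^\dagger(O)$ is supported on $w_{2d}(q_j)$ and has norm at most $C$. It follows that

$$\|\operatorname{tr}_{S^c}X\|_1\le C\|T_{w_{2d}(q_j)}(v)\|_1.$$

Substituting this into (3) and applying (2) proves (b). ∎

### A.4 Proof of Theorem 4.1(c)

Let $F_\xi$ be the metric of the pure family $\psi_\xi$. Subadditivity gives $F^{\rm SLD}\preceq\sum_\xi\Pr(\xi)F_\xi$.

Let $\widehat G_j^\xi$ be $G_j$ conjugated back to the input through the gates and faults preceding it. It is supported on $\mathcal C_j$ and depends only on faults in that backward cone. The entry $(F_\xi)_{jl}$ is four times the symmetrized covariance of $\widehat G_j^\xi$ and $\widehat G_l^\xi$ in $|0^n\rangle$.

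This entry has absolute value at most four and vanishes if $\mathcal C_j\cap\mathcal C_l=\emptyset$. It equals $(F_0)_{jl}$ unless one of the two cones contains a fault, which has probability at most $C\eta$. The Schur test gives

$$F^{\rm SLD}\preceq F_0+C\eta I.\tag{4}$$

Put $\widehat G=\sum_jv_j\widehat G_j^\emptyset$. Then

$$F_0[v]=4\sum_{S\ne\emptyset}|\langle S|\widehat G|0^n\rangle|^2,$$

and only sets $S$ contained in some $\mathcal C_j$ contribute. For such a set and $|\alpha|=1$, the operator $O=U(\alpha\sigma_S^++\bar\alpha\sigma_S^-)U^\dagger$ has norm one and is supported on $w_{2d}(q_j)$. Let $T^0(v)$ be the noiseless tangent. For a suitable $\alpha$,

$$\operatorname{tr}(T^0(v)O)=2|\langle S|\widehat G|0^n\rangle|.$$

Hence $F_0[v]\le C\sum_q\|T^0_{w_{2d}(q)}(v)\|_1^2$.

For $w=w_{2d}(q)$, only boundedly many gates affect the reduced state. Thus $\|T_w(v)-T_w^0(v)\|_1\le C\eta\sum_j|v_j|$, where the sum runs over parameters in the backward cone of $w$. Each parameter occurs for boundedly many $q$. With (2), this gives

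$$F_0\preceq C(F_\Sigma+\eta^2I).$$

Together with (4), this proves (c). ∎

### A.5 Proof of Corollary 4.2

Appendices E.2–E.4 of the source paper prove the following. For a window and a parameter set of bounded sizes, and for fixed $\gamma>0$, the matrix $B(A+\gamma I)^{-1}B^\top$ can be estimated to operator-norm error $\varepsilon<1$, with failure probability $\delta'$, using $O(\varepsilon^{-2}\log(2/\delta'))$ shots.

Apply this to each window, with all parameters in its backward cone and $\delta'=\delta/n$. Let $\widehat F_\Sigma$ be the sum of the estimates. Each parameter occurs in boundedly many windows, so $\|\widehat F_\Sigma-F_\Sigma\|\le C\varepsilon$. Choosing $\varepsilon=\mu/(2C)$ gives

$$\tfrac12(F_\Sigma+\mu I)\preceq\widehat F_\Sigma+\mu I\preceq\tfrac32(F_\Sigma+\mu I).$$

Theorem 4.1 gives

$$\chi^{-1}(F_\Sigma+\mu I)\preceq F^{\rm SLD}+\mu I\preceq C\big(1+\min\{\eta/\mu,\eta^{-2^d}\}\big)(F_\Sigma+\mu I).\tag{5}$$

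Combining the two displays proves the corollary. ∎

## B PROOF OF THEOREM 5.1

Let $N$ be the number of possible faults, and put $b_0=(1-\nu)^N$ and $b_1=\nu(1-\nu)^{N-1}$. Since $v\in\ker F_0$, we have $\partial_v(\psi\psi^\dagger)=0$. Therefore

$$\rho=b_0\psi\psi^\dagger+b_1\omega+\rho_2,\qquad T(v)=b_1t+T_2,\tag{6}$$

where $t=t(v)$ and $\rho_2,T_2$ collect the terms with at least two faults. For a fixed circuit, $\rho_2$ and $T_2$ are $O(\eta^2)$. By subadditivity, so is $f(\rho_2,T_2)$.

Write $J(L)=2\operatorname{tr}(tL)-\operatorname{tr}(\omega L^2)$. This concave quadratic function is bounded above by $4\sum_{|\xi|=1}\|\partial_v\psi_\xi\|^2$. It therefore attains a maximum $J_*$ on the subspace $L\psi=0$.

**Upper bound.** By (6),

$$F^{\rm SLD}[v]\le b_1\sup_L\{J(L)-\lambda\|L\psi\|^2\}+O(\eta^2),\qquad\lambda=b_0/b_1.$$

As $\eta\to0$, we have $b_1/\eta\to1$ and $\lambda\to\infty$. Adding an operator that annihilates both $\omega$ and $\psi$ does not change the penalized objective, because $J$ is bounded above. On the orthogonal complement of these operators, $J(L)-\|L\psi\|^2\to-\infty$ as $\|L\|\to\infty$. The maximizers for $\lambda\ge1$ can therefore be chosen in a bounded set. They satisfy $\lambda\|L\psi\|^2\le\sup J$, so every limit point annihilates $\psi$. Hence $\limsup F^{\rm SLD}[v]/\eta\le J_*$.

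**A maximizer of bounded weight.** A one-fault state is $\widetilde P\psi$, where $\widetilde P$ is the fault conjugated to the output. Both $\widetilde P$ and $\partial_v\widetilde P$ are supported on the same set of at most $2^d$ qubits. Since $\partial_v(\psi\psi^\dagger)=0$, the vector $\psi$ and the ranges of $\omega$ and $t$ lie in

$$\mathcal H=U\operatorname{span}\{|S\rangle:|S|\le m\},\qquad m=4^d.$$

Let $L$ attain $J_*$. Compressing $L$ to $\mathcal H$ preserves $\operatorname{tr}(tL)$ and the condition $L\psi=0$, and it does not increase $\operatorname{tr}(\omega L^2)$. So the compression also attains $J_*$. Let $\ell_{SS'}$ be its matrix in the basis $U|S\rangle$, and define

$$\Pi_m=\sum_{|A|\le m}(-1)^{|A|}\sigma_A^+\sigma_A^-,\qquad L'=U\sum_{|S|,|S'|\le m}\ell_{SS'}\,\sigma_S^+\Pi_m\sigma_{S'}^-\,U^\dagger.$$

On strings with at most $m$ ones, inclusion–exclusion shows that $\Pi_m$ acts as $|0^n\rangle\langle0^n|$. Thus the Hermitian operator $L'$ agrees with the compression on $\mathcal H$. In particular, $L'\psi=0$ and $J(L')=J_*$.

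Every term of $L'$ is supported on at most $3m2^d=k$ qubits. Substituting $L'$ into (1) and using (6) gives $F_{{\rm wt}\,k}[v]\ge\eta J_*-O(\eta^2)$. Since $F_{{\rm wt}\,k}\preceq F^{\rm SLD}$, both limits equal $J_*$. ∎

## C PROOFS FOR THE RING CIRCUIT

In this appendix all constants are absolute. Each block has $5\cdot15+2\cdot3=81$ possible faults, so $N=81n$. Define the pair states

$$e_x=|\{x,x+1\}\rangle,\qquad\varphi_x=\cos\vartheta_x\,e_x-\sin\vartheta_x\,e_{x+1}.$$

### C.1 The one-fault operator

**Lemma C.1.** *We have $\omega=\omega_0+\omega_1$, where*

$$\omega_1=4\sum_x\varphi_x\varphi_x^\dagger.$$

*The operator $\omega_0\succeq0$ is independent of all $\vartheta_x$. It is supported on the span of $|0^n\rangle$, the single flips and the states $|\{x,x+2\}\rangle$.*

*Proof.* A block without faults is the identity, so we may consider one block acting on $|0^n\rangle$.

A fault $P$ after one of the four rotations produces $V^\dagger PV|0^n\rangle$, where $V$ is a unitary on $(x,x+2)$. The map $Y\mapsto\sum_{P\ne I}PYP$ commutes with conjugation by $V$. These faults therefore contribute $\sum_{P\ne I}P|0^n\rangle\langle0^n|P$, which has the form required of $\omega_0$.

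A fault $P$ after an idle gate produces $R_x(\vartheta_x)P|0^n\rangle$. Faults containing only $Z$ operators return the vacuum. Apart from these, the two-qubit idle gate produces each of the flip patterns $\{x\}$, $\{x+1\}$ and $\{x,x+1\}$ four times. The two one-qubit idle gates together produce $\{x+2\}$ four times.

The rotation fixes $|\{x+1\}\rangle$. It also preserves the sum of the projectors onto $|\{x\}\rangle$ and $|\{x+2\}\rangle$, which occur with equal weights. Finally, it maps $e_x$ to $\varphi_x$. ∎

Thus $t(v)=\partial_v\omega_1$ is cyclically tridiagonal in the basis $(e_x)$.

### C.2 Upper bounds

**Lemma C.2.** *For all angles,*

$$F^{\rm SLD}[v]\le\eta f(\omega_1,t(v))+Cn\eta^2\|v\|^2.\tag{7}$$

*If all angles equal a common $\vartheta\in[0,\pi/4]$, $r\ge1$ and $n\ge8r+2$, then*

$$F_{{\rm rad}\,r}[v]\le9r\eta\|t(v)\|_2^2+Cn\eta^2\|v\|^2.\tag{8}$$

*Proof.* The state $\psi_\xi$ depends on $\vartheta_x$ only if block $x$ contains a fault. Let $\mathcal X(\xi)$ be the set of such blocks. Then

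$$\|\partial_v\psi_\xi\|^2\le\Big(2\sum_{x\in\mathcal X(\xi)}|v_x|\Big)^2\le4|\xi|\sum_{x\in\mathcal X(\xi)}v_x^2.$$

Let $Y$ be binomial with parameters $N-1$ and $\nu$. A union bound over the faults of block $x$ gives

$$\mathbb E\big[|\xi|\,\mathbf 1\{|\xi|\ge2,\ x\in\mathcal X(\xi)\}\big]\le81\nu\,\mathbb E[(1+Y)\mathbf 1\{Y\ge1\}]\le162N\nu^2.$$

Hence $f(\rho_2,T_2)\le Cn\eta^2\|v\|^2$ in (6). For every Hermitian $L$, it follows that

$$2\operatorname{tr}(T(v)L)-\operatorname{tr}(\rho L^2)\le b_1\{2\operatorname{tr}(tL)-\operatorname{tr}(\omega_1L^2)\}+Cn\eta^2\|v\|^2.\tag{9}$$

Since $b_1\le\eta$, this proves (7).

Now let $L$ be a sum of operators on windows $w_r(q)=\{q-2r,\dots,q+2r\}$. Put $\ell_{xy}=e_x^\dagger Le_y$ and $h=4r+1$. The states $e_x$ and $e_{x+h}$ differ on both qubits $x$ and $x+h$, and no window contains both. Thus $\ell_{x,x+h}=0$. Moreover,

$$\ell_{xy}=\tan\vartheta\;\ell_{x,y+1}+\frac{e_x^\dagger L\varphi_y}{\cos\vartheta}.$$

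For $y\in\{x-1,x,x+1\}$, iterate this identity until the second index is $x+h$. There are at most $h+1\le6r$ steps. Since $\tan\vartheta\le1$ and $\cos^2\vartheta\ge1/2$,

$$|\ell_{xy}|^2\le12r\sum_z|e_x^\dagger L\varphi_z|^2.$$

Summing over $x$ and the three values of $y$ gives

$$\sum_x\sum_{y=x-1}^{x+1}|\ell_{xy}|^2\le36r\sum_z\|L\varphi_z\|^2=9r\operatorname{tr}(\omega_1L^2).$$

Because $t$ is tridiagonal, $|\operatorname{tr}(tL)|^2\le9r\|t\|_2^2\operatorname{tr}(\omega_1L^2)$. The braces in (9) are therefore at most $9r\|t\|_2^2$. This proves (8). ∎

### C.3 Scores of weight four

We identify $\omega_1$ and $t(v)$ with $n\times n$ matrices in the basis $(e_x)$.

**Lemma C.3.** *For all angles and every Hermitian $n\times n$ matrix $\ell$,*

$$F_{{\rm wt}\,4}[v]\ge\nu\{2\operatorname{tr}(t(v)\ell)-\operatorname{tr}(\omega_1\ell^2)\}-C\nu^2(\|\ell\|_2^2+\|v\|^2).$$

*Proof.* Put $a_x=\sigma_x^-\sigma_{x+1}^-$, $O_{xy}=a_x^\dagger a_y$ and $L=\sum_{x,y}\ell_{xy}O_{xy}$. This operator is a combination of Pauli strings of weight at most four. It acts as $\ell$ on the pair states and annihilates the vacuum and the support of $\omega_0$. Centering $L$ in (1) gives

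$$F_{{\rm wt}\,4}[v]\ge2\operatorname{tr}(T(v)L)-\operatorname{Var}_\rho(L).\tag{10}$$

We expand both terms in $\nu$, with remainders uniform in $n$.

The noise on $(x,x+2)$ commutes with both factors of $R_x$, and $R_x$ conserves the number of ones. Every block is thus covariant under a global $Z$ rotation, and $\rho$ commutes with $\sum_xZ_x$. In particular, $\langle a_x\rangle=\langle a_xa_y\rangle=0$.

Choose an absolute constant $D$ such that $a_x$ and $a_y$ have disjoint backward cones whenever their ring distance exceeds $D$. Call $x$ and $y$ *near* if their distance is at most $D$. Then $\langle O_{xy}\rangle=0$ unless $x$ and $y$ are near.

The variance is the quadratic form in $\ell$ of the Hermitian matrix

$$\Gamma_{xy,x'y'}=\langle a_y^\dagger a_xa_{x'}^\dagger a_{y'}\rangle-\langle O_{xy}^\dagger\rangle\langle O_{x'y'}\rangle.$$

Split the four labels into the connected components of the nearness relation. Expectations factor over these components.

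- If some component is a singleton, both terms vanish.
- If the components are $\{x,y\}$ and $\{x',y'\}$, the two terms cancel.
- If they are $\{x,y'\}$ and $\{x',y\}$, both terms vanish, the first because $\langle a_xa_{y'}\rangle=0$.

In the remaining cases, $x'$ is within $3D$ of $x$ and $y'$ is within $3D$ of $y$. So $\Gamma$ has boundedly many nonzero entries in each row and column.

The response matrix $\partial_{\vartheta_z}\langle O_{xy}\rangle$, with rows $z$ and columns $(x,y)$, has the same property. Indeed, an entry vanishes unless $x$ and $y$ are near and block $z$ meets their backward cone.

Each entry of these two matrices involves boundedly many possible faults. It is therefore a polynomial in $\nu$ of bounded degree with bounded coefficients. By the Schur test, the first-order Taylor expansions of both matrices have remainders of operator norm at most $C\nu^2$.

At $\nu=0$, the variance and the response vanish. By Lemma C.1 and $L|0^n\rangle=0$, their derivatives there are $\operatorname{tr}(\omega L^2)=\operatorname{tr}(\omega_1\ell^2)$ and $\operatorname{tr}(t\ell)$. Hence

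$$\operatorname{Var}_\rho(L)\le\nu\operatorname{tr}(\omega_1\ell^2)+C\nu^2\|\ell\|_2^2,\qquad\operatorname{tr}(T(v)L)\ge\nu\operatorname{tr}(t\ell)-C\nu^2\|v\|\|\ell\|_2.$$

Substituting into (10) proves the lemma. ∎

### C.4 Proof of Theorem 5.2

Equation (7) and Lemma C.3 show that both limits equal $G_n[v]=f(\omega_1,t(v))$. At $\vartheta_x=\pi/4$,

$$\partial_{\vartheta_x}(\varphi_x\varphi_x^\dagger)=e_{x+1}e_{x+1}^\dagger-e_xe_x^\dagger.$$

Therefore

$$\omega_1=2\Delta,\qquad t(v)=4\operatorname{diag}(v_{x-1}-v_x).$$

In particular $\|t(v)\|_2^2=16\Delta[v]$, and (8) gives the claim about $F_{{\rm rad}\,r}$.

Use the unitary Fourier transform, with frequencies $\alpha,\beta\in(2\pi/n)\{0,\dots,n-1\}$. Put $s=\sin(\beta/2)$ and $u=\cos(\beta/2)$. The eigenvalues of $\omega_1$ are $\lambda_\alpha=8\sin^2(\alpha/2)$, and

$$\lambda_\alpha+\lambda_{\alpha+\beta}=8\big(1-u\cos(\alpha+\beta/2)\big),\qquad|t_{\alpha+\beta,\alpha}|^2=\frac{64s^2}n|\hat v(\beta)|^2.$$

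The spectral formula for $f$ gives $G_n[v]=\sum_{\beta\ne0}g_n(\beta)|\hat v(\beta)|^2$, where

$$g_n(\beta)=\frac{16s^2}n\sum_\alpha\frac1{1-u\cos(\alpha+\beta/2)}.$$

With $z=u/(1+s)$, the Poisson kernel is

$$\frac1{1-u\cos\phi}=\frac1s\sum_{j\in\mathbb Z}z^{|j|}e^{ij\phi}.$$

Averaging over $\alpha$ retains the indices $j$ divisible by $n$. Since $e^{in\beta/2}=\pm1$,

$$g_n(\beta)=16s\,\frac{1+\zeta}{1-\zeta},\qquad\zeta=z^ne^{in\beta/2}.$$

We have $z^2=(1-s)/(1+s)\le e^{-2s}$ and $s\ge2/n$. Thus $|\zeta|\le e^{-ns}\le e^{-2}$, and $12s\le g_n(\beta)\le22s$. The symbol of $\Delta^{1/2}$ is $2s$, which proves the two-sided bound.

Finally, $|g_n(\beta)-16s|\le Cse^{-ns}\le C/n$. The entries of $G_n$ therefore converge to

$$\frac1{2\pi}\int_0^{2\pi}16\sin(\beta/2)\cos(h\beta)\,d\beta=\frac{32}{\pi(1-4h^2)}.\qquad∎$$

### C.5 Proofs of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* Write $\vartheta=\pi/4-\delta$ with $\sin^2\delta=\eta$, and let $v_x=n^{-1/2}$. Let $\mathsf S$ be the shift $e_x\mapsto e_{x+1}$. Lemma C.1 gives

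$$\omega_1=4I-2\cos(2\delta)(\mathsf S+\mathsf S^\dagger),\qquad t(v)=-\frac{4\sin(2\delta)}{\sqrt n}(\mathsf S+\mathsf S^\dagger).$$

Hence $\|t(v)\|_2^2=32\sin^2(2\delta)\le128\eta$. Since $8r+2\le n\le12r$, equation (8) gives $F_{{\rm rad}\,r}[v]\le Cr\eta^2$.

For the uniform pair state $\bar e=n^{-1/2}\sum_xe_x$,

$$\bar e^\dagger\omega_1\bar e=8\eta,\qquad(\bar e^\dagger t(v)\bar e)^2=\frac{256\eta(1-\eta)}n\ge\frac{128\eta}n.$$

Apply Lemma C.3 with $\ell=\lambda\bar e\bar e^\dagger$ and maximize over $\lambda\in\mathbb R$. This yields

$$F_{{\rm wt}\,4}[v]\ge\frac{128\,\nu\eta}{n(8\eta+C\nu)}-C\nu^2\ge\frac{c\eta}r-C\eta^2.$$

If $r\eta\le c/(2C)$, it follows that

$$\kappa_\mu(F_{{\rm rad}\,r})\ge\frac{c\eta/(2r)}{Cr\eta^2+\mu},$$

which is the stated bound after decreasing $c$. Otherwise $1/(r^2\eta)\le2C/c$, and the bound follows from $\kappa_\mu(F_{{\rm rad}\,r})\ge1$. ∎

*Proof of Corollary 5.4.* Equation (5) holds for every $\mu>0$ and gives $\kappa_\mu(F_\Sigma)\le C(1+\eta/\mu)$. Theorem 4.1(a) gives

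$$\kappa_\mu(F_{{\rm rad}\,r})\le\chi\,\kappa_\mu(F_\Sigma).$$

This proves both upper bounds and reduces the lower bounds to the case of $F_{{\rm rad}\,r}$.

Let $\mu\ge\eta^2$, so that $1/\eta\ge\eta/\mu$. For $\eta\le1/2$, Theorem 5.3 gives a circuit with $\kappa_\mu(F_{{\rm rad}\,r})\ge c\,r^{-2}\eta/\mu$. For $\eta>1/2$ we have $\eta/\mu\le2$. In both cases, combining this with $\kappa_\mu(F_{{\rm rad}\,r})\ge1$ gives a lower bound of order $1+\eta/\mu$. ∎
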